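# Block Structure Is Forced for High-dimensional Outcomes and High-dimensional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual screening of two high-dimensional data sets assumes that the correlated predictor–outcome pairs are arranged in disjoint quasi-bicliques. We ask how much of this is an assumption. Suppose only that every cross-correlation is zero or at least $\rho$ in magnitude. We prove that all correlated pairs are covered by a bounded number of block-diagonal layers of quasi-bicliques, with precision arbitrarily close to one at every variable. The number of layers depends on $\rho$ and the target precision, but not on the dimensions or on the dependence within either data set. We also determine how well a single layer can do: its worst-case F1 score is of exact order $\rho^2$. Both structures can be computed in polynomial time from a logarithmic number of samples, and one block approximately maximizes the $\lambda$-density for all $\lambda$ at once. Examples show that overlapping layers and incomplete blocks are both needed, and that the null correlations must be exponentially small in $1/\rho$.

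## 1. Introduction

Joint studies of two high-dimensional data sets, such as DNA methylation and gene expression, produce cross-correlation matrices that are too large to inspect. Park, Ye and Chen [18] proposed Graph Independence Dual Screening (GIDS), which reduces both dimensions by postulating that the associated pairs form a block-diagonal pattern of quasi-bicliques. Their theory also uses a minimum-signal condition, as is usual in screening [5]. One assumption concerns where the signals are, and the other concerns how large they are. We ask whether the first follows from the second.

To state the question, let $X_i$, $i\in U=[p]$, be predictors and $Y_j$, $j\in V=[q]$, be outcomes, with $\rho_{ij}=\operatorname{Corr}(X_i,Y_j)$. The model has *gap* $\rho\in(0,1]$ if $|\rho_{ij}|\ge\rho$ on a set $E$ of edges and $\rho_{ij}=0$ elsewhere. We use the following terms.

- A *block* is a nonempty set $S\times T\subset U\times V$.
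- A block is a *$\delta$-quasi-biclique* if each row has at most $\delta|T|$ non-neighbors in $T$ and each column has at most $\delta|S|$ non-neighbors in $S$.
- A *layer* is a union of blocks, no two of which share a row or a column.

The blocks extracted by GIDS form one layer. We measure the fit of a layer $B$ by its F1 score over pairs,
$$F_1(B)=\frac{2|B\cap E|}{|B|+|E|}.$$
The following proposition limits what one layer can achieve.

**Proposition 1.** *For every $\rho\in(0,1]$ there is a Gaussian model with gap $\rho$ in which every layer has $F_1(B)\le8\rho^2$. In this model, covering $E$ by layers of $\frac12$-quasi-bicliques takes at least $1/(8\rho^2)$ layers.*

These bounds depend only on $\rho$. The issue is whether the situation keeps deteriorating as $p$ and $q$ grow, as it does for general sparse graphs.

Overlapping blocks are familiar as a modeling device, for example in the plaid model [14], but there they are assumed. Regularity lemmas, including the stable one [16], derive blocks with an error proportional to $pq$. They are uninformative when $|E|=o(pq)$, which is the regime of screening.

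The closest results concern the factorization norm $\gamma_2$. Its unit ball consists of the matrices of inner products $\langle x_i,y_j\rangle$ of unit vectors, which are exactly the cross-correlation matrices. Hambardzumyan, Hatami and Hatami [10] conjectured that a $0/1$ matrix of bounded $\gamma_2$ norm is a signed sum of boundedly many indicators of layers. Balla, Hambardzumyan and Tomon [1] found large constant submatrices in such matrices. Goh and Hatami [6] found a layer of complete blocks containing a $2^{-2^{O(\gamma_2)}}$ fraction of the ones. Beke, Goh, Hatami, Jaffe and Naylor [2] then proved the conjecture.

In our terms, these theorems treat models whose nonzero correlations are all equal. A gap leaves the nonzero values free, and the $0/1$ matrix of $E$ can then have unbounded $\gamma_2$ norm, so that no bounded signed decomposition exists (Proposition 2(b)).

We show that quasi-bicliques are the structure that survives. A gap forces a cover of *every* edge by a number of quasi-biclique layers that is free of $p$ and $q$, with few false pairs at every variable. We also show that the order $\rho^2$ in Proposition 1 is always attained. Thus the block model of [18] follows from its minimum-signal condition, once boundedly many layers may overlap.

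Section 2 gives the constructions and Section 3 gives examples. Section 4 states the assumptions and theorems, and Section 5 is a discussion. All proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Vector Representation of Joint Data Sets

Write $\rho_{ij}=\langle x_i,y_j\rangle$, where $x_i$ and $y_j$ are the standardized variables, regarded as unit vectors in a Euclidean space. Let $N(i)$ be the set of neighbors of row $i$. Put
$$r_0=\lceil4/\rho^2\rceil,\qquad K=4r_0 .$$
The letters $c$ and $C$ denote positive absolute constants. Empty blocks are always discarded.

### 2.2 Leader Algorithm for Bounded Overlap

The stars $\{i\}\times N(i)$ cover $E$, but a column may lie in arbitrarily many of them. Algorithm 1 lets a row open a new column set only when it is nearly orthogonal to the signed sum of the rows already using each of those columns. Otherwise the row is shortened and inherits their column sets.

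Goh and Hatami [6, Lemma 2.7] also project rows away from a pivotal row, and then delete the columns that the projection disturbs. Since we must cover every edge, each row records these columns instead. We know [2] only through its statement, and its proof may share steps with this construction.

> **Algorithm 1: Leaders$(S,T)$.** Neighborhoods are taken within $T$.
>
> 1. Give each $i\in S$ a residual $v_i=x_i$ and an empty list $\Lambda_i$ of leaders. Each leader $\ell$ will own a column set $G_\ell$. Write $\Gamma_i=\bigcup_{\ell\in\Lambda_i}G_\ell$.
> 2. Perform $r_0$ rounds. At the start of each, set $w_j=0$ and $H_j=\emptyset$ for all $j\in T$. Then visit each non-leader $i$ once, with $G=N(i)\setminus\Gamma_i$.
>    - (a) If $|\langle v_i,w_j\rangle|\le\frac\rho2\|w_j\|$ for all $j\in G$, make $i$ a leader with $G_i=G$ and add $i$ to $\Lambda_i$. For each $j\in G$, add $i$ to $H_j$ and add $\operatorname{sgn}(\rho_{ij})v_i$ to $w_j$.
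>    - (b) Otherwise choose a violating $j\in G$. Replace $v_i$ by its component orthogonal to $w_j$, and $\Lambda_i$ by $\Lambda_i\cup\bigcup_{\ell\in H_j}\Lambda_\ell$.
> 3. For positive integers $a,b$ and a sign $\sigma$, form a layer with the following block for each leader $\ell$. Its rows are the $i$ for which $\ell$ is the $a$th member of $\Lambda_i$. Its columns are the $j$ for which $\ell$ is the $b$th leader owning $j$ and $\operatorname{sgn}(\rho_{\ell j})=\sigma$.

### 2.3 Recursive Extraction of Quasi-bicliques

The blocks from Algorithm 1 need not be dense. We attach two centers $\bar x,\bar y$ to a block $S\times T$ and define its *spread* as
$$\Phi=\max_{i\in S}\|x_i-\bar x\|^2+\max_{j\in T}\|y_j-\bar y\|^2 .$$
Algorithm 2 covers the edges of a block by one quasi-biclique and by blocks of smaller spread. Moving a center plays the role of an update in mistake-bound learning [15].

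> **Algorithm 2: Split$(S,T,\bar x,\bar y,\eta)$.** A new block inherits any center that is not changed.
>
> 1. Set $S_0=\{i\in S:|\langle x_i,\bar y\rangle|\le\rho/2\}$ and $T_0=\{j\in T:|\langle\bar x,y_j\rangle|\le\rho/2\}$. Set $S_1=S\setminus S_0$ and $T_1=T\setminus T_0$.
> 2. Run Algorithm 1 on $S_0\times T$. In a block with leader $\ell$ and sign $\sigma$, replace $\bar y$ by $\bar y+\sigma\rho x_\ell/4$. Treat $S_1\times T_0$ in the same way, with rows and columns exchanged.
> 3. Let $S_2$ be the rows of $S_1$ with at most $\eta|T_1|/2$ non-neighbors in $T_1$. Use Lemma 6.2 to partition $S_1\setminus S_2$ into parts $S'$, each with a common non-neighbor $j\in T_1$. Output each $S'\times T_1$, replacing $\bar x$ by $\bar x-\operatorname{sgn}(\langle\bar x,y_j\rangle)\rho y_j/4$.
> 4. Let $T_2$ be the columns of $T_1$ with at most $\eta|S_2|$ non-neighbors in $S_2$. Likewise partition $T_1\setminus T_2$ into parts $T'$, each with a common non-neighbor $i\in S_2$. Output each $S_2\times T'$, replacing $\bar y$ by $\bar y-\operatorname{sgn}(\langle x_i,\bar y\rangle)\rho x_i/4$.
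> 5. Output $S_2\times T_2$ and declare it finished.

The full procedure starts from $U\times V$ with both centers zero and splits every unfinished block until none remains.

### 2.4 Randomized Extraction of a Single Layer

For one layer we use correlated sampling [13]. The input is a matrix $A$ with
$$|\rho_{ij}|/2\le A_{ij}\le|\rho_{ij}|\quad\text{for all }i,j.\tag{1}$$

> **Algorithm 3: OneLayer$(A)$.**
>
> 1. Discard zero rows and columns. Define integers $a(i)$ and $b(j)$ by $4^{a(i)}\le\sum_jA_{ij}^2<4^{a(i)+1}$ and $4^{b(j)}\le\sum_iA_{ij}^2<4^{b(j)+1}$.
> 2. Independently for each edge $(i,j)$, draw a Poisson process of marks $\tau\in(0,1]$ with intensity $\frac1{32}A_{ij}^2\,4^{-a(i)-b(j)}$.
> 3. The point $(i,j,\tau)$ claims the rows $i'$ with $a(i')=a(i)$ and $A_{i'j}^2\ge\tau$. It claims the columns $j'$ with $b(j')=b(j)$ and $A_{ij'}^2\ge\tau$.
> 4. For each point, form the block of rows and columns claimed by that point alone.

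## 3. Examples

Three Gaussian models show what form a structure theorem can take.

**Proposition 2.**

*(a) For every $m$ there is an $m\times m$ model with gap $1/2$ such that, when $\delta<1/m$, any cover of $E$ by $L$ layers of $\delta$-quasi-bicliques has $3\cdot L!>m$.*

*(b) There are models with gap $1/4$ in which the $0/1$ matrix of $E$ has arbitrarily large $\gamma_2$ norm.*

*(c) For every $\rho\le1/4$ there is a sequence of models with $|\rho_{ij}|\ge\rho$ on $E$ and $|\rho_{ij}|<2^{-1/(2\rho)}$ off $E$ along which $\max_BF_1(B)\to0$. The number of layers of $\frac12$-quasi-bicliques needed to cover $E$ tends to infinity.*

By (a), quasi-bicliques cannot be replaced by complete blocks. The indicator of a layer has $\gamma_2$ norm at most one, so (b) rules out bounded signed decompositions. By (c), a fixed polynomial separation between large and small correlations is not enough when $\rho$ is small.

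## 4. Theoretical Properties

### 4.1 Assumptions

The first assumption is the gap condition, with the null correlations allowed to be exponentially small.

**Assumption 1.** There are $\rho\in(0,1]$, a number $0\le\varepsilon\le\varepsilon_0(\rho):=(\rho/4)^{\lceil4/\rho^2\rceil}$, and a nonempty set $E$ such that $|\rho_{ij}|\ge\rho$ on $E$ and $|\rho_{ij}|\le\varepsilon$ off $E$.

The second is the concentration condition of [18]. It is used only for estimation.

**Assumption 2.** The sample correlations from $n$ observations satisfy $\mathbb P(|R_{ij}-\rho_{ij}|>t)\le2\exp(-nt^2/2s_1^2)$ for all $t>0$.

Nothing is assumed about sparsity, degrees, or the correlations within either data set.

### 4.2 Theoretical Results

Our main result says that a bounded number of layers screens all pairs, with high precision at every variable.

**Theorem 4.1.** *Under Assumption 1, for every $\delta\in(0,1/2]$ there are layers $B_1,\dots,B_L$ with*
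$$L\le L(\rho,\delta):=(2/\rho)^{C/\rho^4}\,\delta^{-C/\rho^2}$$
*such that:*

1. *$E\subset B_1\cup\dots\cup B_L$;*
2. *every block of every layer is a $\delta$-quasi-biclique;*
3. *a variable with $d$ neighbors lies in at most $\delta d$ pairs of $(B_1\cup\dots\cup B_L)\setminus E$.*

Each variable therefore needs only $L$ block labels. Retaining the pairs that share a label gives sensitivity one and precision at least $1-\delta$.

The next result concerns the single layer used by GIDS.

**Theorem 4.2.** *Under Assumption 1 with $\varepsilon=0$, Algorithm 3 applied to any $A$ satisfying (1) returns, with probability at least $c\rho^2$, a layer with*
$$F_1(B)\ge c\rho^2 .$$
*By Proposition 1, the infimum of $\max_BF_1(B)$ over all models with gap $\rho$ is therefore of exact order $\rho^2$.*

Finally we turn to data. With cutoff $\rho/2$, the $\lambda$-density of [18] is
$$\operatorname{den}_\lambda(S,T)=(|S||T|)^{-\lambda}\sum_{i\in S,\,j\in T}|R_{ij}|\,I(|R_{ij}|>\rho/2).$$

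**Theorem 4.3.** *Suppose that Assumption 1 holds with $\varepsilon=0$ and known $\rho$, and that Assumption 2 holds. With probability at least $1-2pq\exp(-n\rho^2/18s_1^2)$, the following can be computed from $(R_{ij})$. For fixed $\rho$ and $\delta$, the expected number of arithmetic operations is polynomial in $p+q$.*

1. *A cover with the three properties in Theorem 4.1 and at most $L(\rho/2,\delta)$ layers.*
2. *A layer with $F_1(B)\ge c\rho^2$.*
3. *One block $\widehat S\times\widehat T$ such that*
$$\operatorname{den}_\lambda(\widehat S,\widehat T)\ge c\rho^3\max_{S,T}\operatorname{den}_\lambda(S,T)\quad\text{for all }\lambda\in[1/2,1).$$

## 5. Discussion

Under a gap, a description by overlapping quasi-bicliques follows from positive semidefiniteness of the joint correlation matrix. Large modules are also forced once associations are numerous. A layer whose blocks have area at most $m$ contains at most $\sqrt{mpq}$ pairs, so Theorem 4.1 gives a quasi-biclique of area at least $|E|^2/(L^2pq)$. The substantive part of the GIDS model is that its blocks do not overlap, and Theorem 4.2 gives the worst-case price of this restriction.

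Our constants are far too large to guide a data analysis. The theorems concern marginal correlations, and they make no claim about the greedy exclusion used in GIDS.

Two quantitative questions remain open. For fixed $\delta$, the required number of layers lies between $c\rho^{-2}$ and $(2/\rho)^{C/\rho^4}$. The largest tolerable null correlation lies between $\varepsilon_0(\rho)$ and $2^{-1/(2\rho)}$.

## 6. Supplementary Materials

Write $e(S,T)=|E\cap(S\times T)|$. Any matrix $(\langle x_i,y_j\rangle)$ with $\|x_i\|,\|y_j\|\le1$ is the cross-correlation matrix of a Gaussian model. To see this, pad each vector to unit length in a private coordinate and take inner products with a standard Gaussian vector.

### 6.1 Proof of Proposition 1

Let $d=\lfloor\rho^{-2}\rfloor\ge\rho^{-2}/2$. Regular graphs of any degree and arbitrarily large girth exist [4]. Passing to a bipartite double cover gives a $d$-regular bipartite graph of girth greater than $2d^2$. Let the $X_i$ be independent standard normal variables and let $Y_j=d^{-1/2}\sum_{i\sim j}X_i$. Then $\rho_{ij}=d^{-1/2}\ge\rho$ on edges and $\rho_{ij}=0$ elsewhere.

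If $\min(|S|,|T|)\le d^2$, the block $S\times T$ spans a forest, so $e(S,T)\le|S|+|T|$. Otherwise $e(S,T)\le d|S|\le|S||T|/d$. Summing over a layer and using $|E|=dp=dq$ gives
$$|B\cap E|\le(2|E|+|B|)/d .$$
Hence $F_1(B)\le4/d\le8\rho^2$. A layer of $\frac12$-quasi-bicliques has $|B|\le2|E|$, so it covers at most $4|E|/d$ edges. ∎

### 6.2 Proof of Proposition 2

**(a)** Let $Z_0,\dots,Z_m$ be independent standard normal variables. Put $X_i=(Z_0+Z_i)/\sqrt2$ and $Y_j=(Z_0-Z_j)/\sqrt2$, so that $\rho_{ij}=\frac12I(i\ne j)$. For $\delta<1/m$, a $\delta$-quasi-biclique contains no non-edge.

Color each pair $i<j$ by a layer containing $(i,j)$. If $i<j<k$ formed a monochromatic triangle, then $(i,j)$, $(i,k)$ and $(j,k)$ would lie in one block. That block would contain the non-edge $(j,j)$. Every $L$-coloring of the complete graph on $3\cdot L!$ vertices has a monochromatic triangle [7], so $m<3\cdot L!$.

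For the other two parts, let $U$ and $V$ be the even and odd vertices of $\{0,1\}^d$, with Hamming distance $h(i,j)$. For $|t|\le1$, the kernel $t^{h(i,j)}$ on the cube is a tensor power of $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, so it is a Gram matrix of unit vectors. Cross-correlation matrices form a compact, convex and symmetric set. Hence
$$\rho_{ij}=\int t^{h(i,j)}\,d\mu(t)$$
defines a model for every signed measure $\mu$ on $[-1,1]$ of total variation at most one.

**(b)** Take $\rho_{ij}=\frac13-\frac23\,2^{-h(i,j)}$. This is zero at distance one and at least $1/4$ at distance three or more. As in [10], we bound the $\gamma_2$ norm of the cube by its normalized trace norm. The cube has eigenvalues $d-2k$ with multiplicities $\binom dk$, so the $0/1$ matrix of the non-edges has
$$\gamma_2\ge\mathbb E|d-2\operatorname{Bin}(d,1/2)|\ge c\sqrt d .$$
The matrix of $E$ therefore has norm at least $c\sqrt d-1$.

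**(c)** We adapt a construction of Méla [17]. Let $k=\lfloor1/(2\rho)\rfloor$. Bernstein's inequality gives $|P'(0)|\le2k\max_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $k$. By the Hahn–Banach theorem, some $\mu$ on $[-1/2,1/2]$ of total variation at most one satisfies
$$\int t^r\,d\mu=\frac{I(r=1)}{2k},\qquad0\le r\le k.$$
Then $\rho_{ij}\ge\rho$ at distance one, and $|\rho_{ij}|\le2^{-k-1}<2^{-1/(2\rho)}$ elsewhere. Thus $E$ is the edge set of the cube, and $|E|=d2^{d-1}$.

If $\max(|S|,|T|)\ge d^2$, then $e(S,T)\le d\min(|S|,|T|)\le|S||T|/d$. Otherwise $e(S,T)\le\frac12(|S|+|T|)\log_2(2d^2)$, since $m$ vertices of a cube span at most $\frac m2\log_2m$ edges [11]. Every layer therefore satisfies
$$|B\cap E|\le\big(|E|\log_2(2d^2)+|B|\big)/d .$$
Both claims follow as in Section 6.1 on letting $d\to\infty$. ∎

### 6.3 Proof of Theorem 4.1

The first lemma shows that the overlap produced by Algorithm 1 is free of the dimensions.

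**Lemma 6.1.** *Algorithm 1 covers $E\cap(S\times T)$ by at most $J=2r_0(K+1)^{r_0}$ layers. Each pair lies in at most $r_0K$ blocks. Every column $j$ of a block with leader $\ell$ and sign $\sigma$ satisfies $\sigma\rho_{\ell j}\ge\rho$.*

*Proof.* Put $e_r=((3/\rho)^r-1)\varepsilon$. By Assumption 1, $e_r\le\rho/4$ for $r<r_0$. We show by induction that a row which is not a leader after $r$ rounds satisfies
$$|\Lambda_i|+1\le(K+1)^r,\qquad|\langle v_i,y_j\rangle-\rho_{ij}|\le e_r\quad\text{for }j\in T\setminus\Gamma_i.\tag{2}$$
This is clear for $r=0$. Assume it for some $r<r_0$ and consider round $r+1$. All residuals have norm at most one.

We first bound $k=|H_j|$ at any moment of the round. For $\ell\in H_j$, the column $j$ was a neighbor of $\ell$ outside $\Gamma_\ell$ when $\ell$ was visited. By (2),
$$\|w_j\|\ge\langle w_j,y_j\rangle\ge k(\rho-e_r)\ge3\rho k/4.\tag{3}$$
By the test in step (a), each addition to $w_j$ raises $\|w_j\|^2$ by at most $\rho\|w_j\|+1$. Moreover,
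$$\Big(\frac{\rho k}2+\sqrt k\Big)^2+\rho\Big(\frac{\rho k}2+\sqrt k\Big)+1\le\Big(\frac{\rho(k+1)}2+\sqrt k\Big)^2+1\le\Big(\frac{\rho(k+1)}2+\sqrt{k+1}\Big)^2 .$$
Induction on $k$ gives $\|w_j\|\le\rho k/2+\sqrt k$. Together with (3), this yields $k\le16/\rho^2\le K$.

Now suppose that row $i$ takes step (b) with column $j$. Each $\ell\in H_j$ became a leader in this round, so $|\Lambda_\ell|\le(K+1)^r$. The new list of $i$ therefore satisfies $|\Lambda_i|+1\le(K+1)^{r+1}$.

The new residual is $v_i-\alpha w_j$, where $|\alpha|\le1/\|w_j\|\le4/(3\rho k)$. Let $j'$ lie outside the new $\Gamma_i$. For each $\ell\in H_j$, it lies outside $\Gamma_\ell$, which contains $N(\ell)$. Applying (2) to $\ell$ gives $|\langle v_\ell,y_{j'}\rangle|\le\varepsilon+e_r$. The error of row $i$ at $j'$ is thus at most
$$e_r+\frac4{3\rho}(\varepsilon+e_r)\le e_{r+1}.$$
This proves (2).

Step (b) lowers $\|v_i\|^2$ by more than $\rho^2/4$, so no row takes it $r_0$ times. Hence every row becomes a leader, with $|\Lambda_i|\le(K+1)^{r_0-1}$ and $N(i)\subset\Gamma_i$. Each column is owned by at most $K$ leaders per round.

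In step 3 we therefore need only $a\le(K+1)^{r_0-1}$ and $b\le r_0K$, which gives at most $J$ layers. For fixed $(a,b,\sigma)$, a row or a column determines its leader, so the blocks do form a layer. Every edge is covered because $N(i)\subset\Gamma_i$. A pair $(i,j)$ lies in at most one block for each leader owning $j$. The last assertion holds because $G_\ell\subset N(\ell)$. ∎

The next lemma supplies the partitions in steps 3 and 4 of Algorithm 2.

**Lemma 6.2.** *Suppose that each row of $S$ has more than $\eta|T|/2$ non-neighbors in $T$, where $0<\eta\le1/2$. Then $S$ can be partitioned into at most*
$$m_\eta=C\rho^{-4}\eta^{-1}\log\big(2/(\rho\eta)\big)$$
*parts, each with a common non-neighbor in $T$. The same holds with rows and columns exchanged.*

*Proof.* Suppose that the neighborhoods shatter columns $j_1,\dots,j_d$. For $\xi\in\{\pm1\}^d$, choose a row $i$ adjacent to $j_k$ exactly when $\xi_k=1$. Then
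$$\sum_k\xi_k\rho_{ij_k}^2=\Big\langle x_i\otimes x_i,\sum_k\xi_k\,y_{j_k}\otimes y_{j_k}\Big\rangle\le\Big\|\sum_k\xi_k\,y_{j_k}\otimes y_{j_k}\Big\| .$$
Averaging over $\xi$ gives $d(\rho^2-\varepsilon^2)/2\le\sqrt d$. As $\varepsilon\le\rho/4$, the neighborhoods and their complements have VC dimension at most $5\rho^{-4}$.

We use the net theorem of [12]. For a family of VC dimension at most $d$, a uniform sample of size $C(d/\theta)\log(2d/\theta)$ meets every member of relative size greater than $\theta$, with probability at least $1/2$. Apply this to the non-neighborhoods with $\theta=\eta/2$, and assign each row to one sampled non-neighbor. ∎

**Lemma 6.3.** *Algorithm 2 covers the edges of a block of spread $\Phi$ by at most $J'=2J+2m_\eta+1$ layers of sub-blocks. Each pair lies in at most $r_0K$ sub-blocks. The finished sub-block is an $\eta$-quasi-biclique, and every other sub-block has spread at most $\Phi-\rho^2/16$.*

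*Proof.* The five regions
$$S_0\times T,\quad S_1\times T_0,\quad(S_1\setminus S_2)\times T_1,\quad S_2\times(T_1\setminus T_2),\quad S_2\times T_2$$
partition $S\times T$. Treat each block from steps 3–5 as its own layer. The covering and counting claims then follow from Lemmas 6.1 and 6.2.

For a unit vector $u$,
$$\langle z-\bar z,u\rangle\ge\rho/4\quad\Longrightarrow\quad\|z-\bar z-\rho u/4\|^2\le\|z-\bar z\|^2-\rho^2/16.\tag{4}$$
In step 2 the leader $\ell$ belongs to $S_0$, so each column of its block satisfies $\langle y_j-\bar y,\sigma x_\ell\rangle\ge\rho-\rho/2$. In step 3 the common non-neighbor $j$ belongs to $T_1$. With $\sigma=\operatorname{sgn}\langle\bar x,y_j\rangle$, each row of the part satisfies
$$\langle x_i-\bar x,-\sigma y_j\rangle\ge\rho/2-\varepsilon\ge\rho/4.$$
In both cases (4) gives the decrease in spread. The second half of step 2 and step 4 are symmetric.

Finally, $S_2\times T_1$ contains at most $\eta|S_2||T_1|/2$ non-edges, so $|T_2|\ge|T_1|/2$. Each row of $S_2$ therefore has at most $\eta|T_1|/2\le\eta|T_2|$ non-neighbors in $T_2$. The condition on columns is the definition of $T_2$. ∎

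We can now prove Theorem 4.1.

*Proof.* Put
$$t=\lfloor32/\rho^2\rfloor+1,\qquad\Delta=(r_0K)^t,\qquad\eta=\delta/(2\Delta).$$
The initial spread is $2$ and spreads are nonnegative. By Lemma 6.3, all blocks are finished after $t$ generations. They are $\eta$-quasi-bicliques and they cover $E$, which proves (1) and (2) of the theorem.

The blocks of a layer share no rows or columns. For each $k$, the $k$th layers produced from these blocks therefore merge into one layer. Each generation multiplies the number of layers by at most $J'$, so
$$\log L\le t\log J'\le C\rho^{-2}\big(\rho^{-2}\log(2/\rho)+\log(1/\delta)\big).$$

Each pair lies in at most $\Delta$ finished blocks, and this bound does not depend on $\eta$. Within a finished block, a variable has at most $\eta/(1-\eta)\le2\eta$ non-neighbors for each neighbor. Summing over blocks, a variable with $d$ neighbors lies in at most $2\eta\Delta d=\delta d$ false pairs. ∎

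### 6.4 Proof of Theorem 4.2

Let $M=(\rho_{ij})$ with its zero rows and columns removed, and put
$$W=\sum_{i,j}\rho_{ij}^2\ge\rho^2|E|.$$
Write $\|\cdot\|_r$ for the Schatten $r$-norm. Then $\|M\|_4^4=\sum\rho_{ij}\rho_{i'j}\rho_{i'j'}\rho_{ij'}$ is a weighted count of four-cycles.

Deducing many four-cycles from a small trace norm is standard (see [1, 10]), as is passing from short cycles to dense clusters (see [9]). The difficulty here is that the degrees may range over arbitrarily many scales. The next lemma finds enough four-cycles within single pairs of scales, with no loss in the number of scales.

**Lemma 6.4.** *Let $a(i)$ and $b(j)$ be integers with $\sum_i4^{a(i)}\le W$ and $\sum_j4^{b(j)}\le W$. Let $P_a$ and $P'_b$ be the coordinate projections onto $\{i:a(i)=a\}$ and $\{j:b(j)=b\}$. Then*
$$Q:=\sum_{a,b}4^{-a-b}\|P_aMP'_b\|_4^4\ge W/18^4 .$$

*Proof.* Take a singular value decomposition $M=\sum_k\sigma_ku_kv_k^\top$ with $\sigma_k>0$. Let $M^{[s]}$ collect the terms with $s(k):=\lfloor\log_2\sigma_k\rfloor=s$. For $h\in\mathbb Z$ put
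$$N_h=\sum_{a,b}P_aM^{[a+b+h]}P'_b .$$
Then $\sum_hN_h=M$, so $W=\sum_h\langle M,N_h\rangle$. We bound the terms in two ways.

Let $D=\sum_a2^aP_a$ and $D'=\sum_b2^bP'_b$. The matrix $DMD'$ has entries $\langle2^{a(i)}x_i,2^{b(j)}y_j\rangle$. It is thus a product of two matrices of Frobenius norm at most $\sqrt W$, and $\|DMD'\|_1\le W$. With $z$ uniform on the complex unit circle,
$$D^{-1}N_hD'^{-1}=2^h\,\mathbb E_z\Big[z^{-h}\Big(\sum_az^{-a}P_a\Big)\Big(\sum_sz^s2^{-s}M^{[s]}\Big)\Big(\sum_bz^{-b}P'_b\Big)\Big].$$
The outer matrices are unitary, and the middle one has operator norm at most $2$. Trace duality gives
$$|\langle M,N_h\rangle|\le2^{h+1}W.\tag{5}$$

For the second bound, fix $h$ and write $Z_{ab}=P_aM^{[s]}P'_b$ with $s=a+b+h$. Hölder's inequality, first for Schatten norms and then for sums, gives
$$|\langle M,N_h\rangle|\le Q^{1/4}\Big(\sum_{a,b}2^{2(a+b)/3}\|Z_{ab}\|_{4/3}^{4/3}\Big)^{3/4}.$$
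We have
$$\|Z_{ab}\|_{4/3}^{4/3}\le\|Z_{ab}\|_\infty^{1/3}\|Z_{ab}\|_1\le2^{(s+1)/3}\,2^{-s}\sum_{k:\,s(k)=s}\sigma_k^2\,\|P_au_k\|\,\|P'_bv_k\| .$$
For each $k$, Cauchy–Schwarz gives $\sum_{a+b=s(k)-h}\|P_au_k\|\|P'_bv_k\|\le1$. The sum in parentheses is therefore at most $2^{(1-2h)/3}\sum_k\sigma_k^2=2^{(1-2h)/3}W$. Hence
$$|\langle M,N_h\rangle|\le2^{(1-2h)/4}Q^{1/4}W^{3/4}.\tag{6}$$

Sum (5) over $h\le-3$ and (6) over $h\ge-2$. This gives $W\le W/2+9Q^{1/4}W^{3/4}$, which proves the lemma. ∎

We can now prove Theorem 4.2.

*Proof.* By (1), the classes in Algorithm 3 satisfy the hypothesis of Lemma 6.4. The expected number of points claiming row $i'$ is at most
$$\frac1{32}\,4^{-a(i')}\sum_jA_{i'j}^2\Big(4^{-b(j)}\sum_iA_{ij}^2\Big)\le\frac12,$$
and the same holds for columns. If $i'$ and $j'$ have classes $a$ and $b$, the expected number of points claiming both is
$$\nu_{i'j'}=\frac{4^{-a-b}}{32}\sum_{a(i)=a,\;b(j)=b}A_{ij}^2\min(A_{i'j}^2,A_{ij'}^2).$$
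The pair belongs to $B$ exactly when one point claims both and no other point claims either. Consequently,
$$e^{-1}\nu_{i'j'}\le\mathbb P\big((i',j')\in B\big)\le\nu_{i'j'}.$$

We first bound the area of $B$. Use $\min(A_{i'j}^2,A_{ij'}^2)\le A_{i'j}A_{ij'}$. Nonzero entries of $A$ are at least $\rho/2$, so $\sum_{i'}A_{i'j}\le(2/\rho)4^{b(j)+1}$, and similarly for rows. Therefore
$$\mathbb E|B|\le\frac1{32}\cdot\frac{64}{\rho^2}\sum_{i,j}A_{ij}^2\le\frac{2W}{\rho^2}.\tag{7}$$

Next we count the covered edges. In $\sum_{(i',j')\in E}\nu_{i'j'}$, average each summand over the four symmetries generated by $i\leftrightarrow i'$ and $j\leftrightarrow j'$. These preserve the classes and the set of quadruples whose four entries are nonzero.

Name the four entries $\alpha_1,\dots,\alpha_4$ in cyclic order, with $\alpha_1$ largest and $\alpha_2\ge\alpha_4$. The summands based at $\alpha_1$ and $\alpha_2$ are $\alpha_1^2\alpha_4^2$ and $\alpha_2^2\alpha_3^2$. Their sum is at least $2\alpha_1\alpha_2\alpha_3\alpha_4$. By (1), the average of the four summands is at least $\frac1{32}|\rho_{ij}\rho_{i'j}\rho_{i'j'}\rho_{ij'}|$. Lemma 6.4 now gives
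$$\mathbb E|B\cap E|\ge\frac Q{1024e}\ge c_1W,\qquad c_1=(1024e\cdot18^4)^{-1}.$$

Put $c_2=c_1/6$ and
$$\Xi=|B\cap E|-c_2\rho^2(|B|+|E|).$$
By (7) and $\rho^2|E|\le W$, we have $\mathbb E\,\Xi\ge c_1W/2$. Also $\Xi\le|E|\le W/\rho^2$. Hence $\mathbb P(\Xi>0)\ge c_1\rho^2/2$, and on this event $F_1(B)\ge2c_2\rho^2$. ∎

### 6.5 Proof of Theorem 4.3

By Assumption 2 and a union bound, $|R_{ij}-\rho_{ij}|\le\rho/3$ for all pairs with the stated probability. On this event $E=\{(i,j):|R_{ij}|>\rho/2\}$, and the signs on $E$ are observed correctly.

**Part 1.** Put $\varepsilon'=\varepsilon_0(\rho/2)$. We seek unit vectors $x_i',y_j'$ with
$$\operatorname{sgn}(R_{ij})\langle x'_i,y'_j\rangle\ge\rho/2\ \text{ on }E,\qquad|\langle x'_i,y'_j\rangle|\le\varepsilon'\ \text{ off }E.$$
This is a semidefinite feasibility problem. Let $\Sigma$ be the true joint correlation matrix. Within the symmetric matrices of unit diagonal, the feasible set contains the Frobenius ball of radius $\varepsilon'/2$ about $(1-\varepsilon'/2)\Sigma+(\varepsilon'/2)I$. The ellipsoid method therefore finds a solution in polynomial time [8].

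The solution satisfies Assumption 1 with $\rho/2$ and the same $E$, so the procedure of Section 2.3 applies to it. The procedure handles $O(p)$ blocks for fixed $\rho$ and $\delta$, each in polynomial time. Each sample in Lemma 6.2 can be checked and redrawn until it succeeds.

**Part 2.** The matrix $A_{ij}=\frac34|R_{ij}|I(|R_{ij}|>\rho/2)$ satisfies (1). Repeat Algorithm 3 until $\Xi>0$. This takes $O(\rho^{-2})$ trials in expectation, each of expected polynomial cost.

**Part 3.** Let $\kappa=\max_{S,T}e(S,T)/\sqrt{|S||T|}$. A maximizer $S^*\times T^*$ can be found in polynomial time [3]. Apply Part 2 to this submatrix, and let the resulting blocks have areas $m_k$ and edge counts $e_k$. Cauchy–Schwarz gives $\sum_k\sqrt{m_k}\le\sqrt{|S^*||T^*|}$, so
$$\sum_ke_k>c_2\rho^2\Big(\sum_km_k+\kappa\sqrt{|S^*||T^*|}\Big)\ge c_2\rho^2\sum_k\big(m_k+\kappa\sqrt{m_k}\big).$$
Choose as $\widehat S\times\widehat T$ a block with $e_k\ge c_2\rho^2(m_k+\kappa\sqrt{m_k})$. This choice does not involve $\lambda$.

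For $\lambda\in[1/2,1)$, the number $m^\lambda\kappa^{2-2\lambda}$ is a weighted geometric mean of $m$ and $\kappa\sqrt m$, so it lies between them. A block of area $m$ has at most $\min(m,\kappa\sqrt m)$ edges, each of weight at most one. Every block therefore has $\lambda$-density at most $\kappa^{2-2\lambda}$.

The chosen block has at least $c_2\rho^2m_k^\lambda\kappa^{2-2\lambda}$ edges, each of weight greater than $\rho/2$. Hence
$$\operatorname{den}_\lambda(\widehat S,\widehat T)\ge\tfrac12c_2\rho^3\kappa^{2-2\lambda}\ge\tfrac12c_2\rho^3\max_{S,T}\operatorname{den}_\lambda(S,T).\qquad∎$$
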